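# Sharp Gaussian Approximation for Q-Learning with Tied Actions and Deterministic Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaged asynchronous Q-learning is known to approach its Gaussian limit at rate $n^{-1/4}$ in Wasserstein distance, provided that the optimal policy is unique and every transition is noisy. We remove both conditions. On every finite discounted MDP, the normalized average, centered by an explicit maximization bias, is within $\widetilde O(n^{-1/6})$ of a fixed Gaussian law. No polynomial stepsize does better in general. A linear-algebraic test sorts all instances into three classes and decides exactly when the rate $n^{-1/4}$ survives. Whenever noise separates two optimal actions, we also determine, up to logarithms, the distance from the average to the whole Gaussian family. That lower bound rests on a sharp inequality for the third cumulant of a convex function of a Gaussian vector, which shows that maximization bias forces skewness. The same obstructions occur under synchronous sampling.

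## 1 Introduction

Q-learning [WD92] estimates the optimal action-value function $Q^\star$ from a stream of transitions. Confidence statements about its Polyak–Ruppert average $\bar Q_n$ [PJ92] rest on the law of $X_n=\sqrt n(\bar Q_n-Q^\star)$, so one wants to know how quickly this law becomes Gaussian. A functional central limit theorem appears in [LYL+23]. The first rates along a single trajectory were of order $n^{-1/6}$ [Liu26a, RSUN26]. Liu [Liu26b] then showed that the optimal rate for polynomial stepsizes is $n^{-1/4}$. Zhang and Xie [ZX26] obtained the same rate for locally smooth Markovian stochastic approximation.

These rates require a quadratic linearization error at $Q^\star$ and a nonsingular limiting covariance. For a finite MDP, the first condition means that every state has exactly one optimal action [Liu26b, Lemma A.2]. The second excludes every deterministic transition. A grid world with two symmetric routes violates the first, and a reset action violates the second. Removing these conditions while keeping sharp rates is posed as an open problem in [Liu26b, Section 5].

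Much less is known without them. Maximizing over noisy estimates has long been known to cause overestimation [TS93]. The closest quantitative work is by Zhang, Huo, Chen and Xie [ZHCX24]. For a constant stepsize $\alpha$ and independent samples, they show that nonsmooth stochastic approximation has a rescaled stationary limit and a bias of order $\sqrt\alpha$. Lu et al. [LLA+26] handle ties with a different, smoothed estimator. Li, Liang and Zhang [LLZ26] allow singular noise in a path-level approximation for smooth recursions, where a stepsize trade-off similar to ours appears. To our knowledge, the following question has remained open.

*How fast does averaged Q-learning become Gaussian on an arbitrary MDP, and on which MDPs is the rate $n^{-1/4}$ available?*

### 1.1 Overview of Main Results

Take stepsizes $\alpha_t=c_0(t+b)^{-\beta}$ with $\frac12<\beta<1$, and assume only that the behavior chain mixes and explores. A piecewise-linear diffusion determines a vector $m\ge0$ and a covariance $\Sigma$. Put $m_n=m\,n^{-1/2}\sum_{t=1}^n\sqrt{\alpha_t}$. Up to logarithms, Theorem 3.1 gives

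$$
W_1\bigl(X_n-m_n,\mathcal N(0,\Sigma)\bigr)\lesssim
\underbrace{n^{(\beta-1)/2}}_{\text{skewness or singular covariance}}
+\underbrace{n^{1/2-\beta}}_{\text{second-order bias}} .
$$

The choice $\beta=2/3$ yields $n^{-1/6}$. Every instance belongs to one of three classes.

| Class | Informal description | Centering | Best rate over the class |
|---|---|---|---|
| regular | noise stays on the noisy pairs | $m=0$ | $n^{-1/4}$, at $\beta=3/4$ |
| leaky | noise reaches a noiseless pair | $m=0$ | $n^{-1/6}$, at $\beta=2/3$ |
| tied | noise separates two optimal actions | $m\ne0$ | $n^{-1/6}$, at $\beta=2/3$ |

Theorem 3.2 shows that the term $n^{(\beta-1)/2}$ is necessary on *every* leaky or tied instance. Hence the rate $n^{-1/4}$ is attainable if and only if the instance is regular. Theorem 3.3 gives a two-state MDP on which both terms are necessary.

On tied instances $m_n$ diverges, and no choice of mean and covariance removes the first term. The distance from $X_n$ to the set of all Gaussian laws is $\widetilde\Theta(n^{(\beta-1)/2})$. The upper half of this statement is uniform in the action gaps and noise variances. The lower half persists for gaps almost as large as $n^{-\beta/2}$, so it also concerns MDPs with a unique optimal policy.

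## 2 Preliminaries

We use the model of [Liu26b]. The MDP has finite state and action sets $\mathcal S,\mathcal A$, kernel $P$, rewards $r(s,a)\in[0,1]$ and discount $\gamma\in(0,1)$. Put $d=|\mathcal S||\mathcal A|$, $H=(1-\gamma)^{-1}$, $V(q)(s)=\max_aq(s,a)$ and $V^\star=V(Q^\star)$. Let $\mathcal A^\star(s)$ be the set of optimal actions at $s$.

A fixed behavior policy generates the Markov chain $Y_t=(s_t,a_t,s_{t+1})$, with kernel $K$ and stationary law $\bar\mu$. Let $\mu$ be the stationary law of $(s_t,a_t)$. An *instance* is an MDP together with a behavior policy. Our only assumption is the following.

**Assumption 2.1 (Mixing and exploration).** We have $\rho:=\min_{s,a}\mu(s,a)>0$, and $\sup_y\|K^j(y,\cdot)-\bar\mu\|_{\rm TV}\le C_{\rm mix}e^{-c_{\rm mix}j}$ for all $j\ge0$.

Write $D=\operatorname{diag}(\mu)$ and $a_\star=\rho(1-\gamma)$.

**Notation.** The maximum, Euclidean and Frobenius norms are $\|\cdot\|$, $|\cdot|$ and $\|\cdot\|_F$. For a random vector, $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$ and $\mathcal N_X=\mathcal N(\mathbb EX,\operatorname{Cov}X)$. The distance $W_1$ uses Euclidean cost, and Gaussian laws may be degenerate. For scalar $X$, $\operatorname{cum}_3(X)=\mathbb E(X-\mathbb EX)^3$. We take $n\ge3$ and write $\ell=\log n$. Constants $c,C$ may depend on the instance and the stepsize parameters. A constant is *uniform* if it depends only on $d,\gamma,\rho,C_{\rm mix},c_{\rm mix},c_0,b,\beta$.

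## 3 Main Results

For $y=(s,a,s')$, let $U(q,y)=e_{s,a}\{r(s,a)+\gamma V(q)(s')-q(s,a)\}$, where $e_{s,a}$ is a coordinate vector. From a deterministic $Q_0\in[0,H]^d$, Q-learning runs

$$
Q_{t+1}=Q_t+\alpha_tU(Q_t,Y_t),\qquad \alpha_t=c_0(t+b)^{-\beta},\qquad \tfrac12<\beta<1 .
$$

As in [Liu26b], we take $b\ge1$, $\alpha_0\le1$ and $\beta b^{\beta-1}/c_0\le a_\star/4$. The iterates stay in $[0,H]^d$. Set

$$
\Delta_t=Q_t-Q^\star,\qquad X_n=\frac1{\sqrt n}\sum_{t=1}^n\Delta_t,\qquad \tau_t=\sum_{i<t}\alpha_i .
$$

Note that $\tau_n\asymp n\alpha_n\asymp n^{1-\beta}$.

### 3.1 The Limiting Diffusion and the Three Classes

The noise $\varepsilon_t=U(Q^\star,Y_t)$ is a martingale difference sequence. Its stationary covariance $S$ is diagonal, with $S_{xx}=\mu(x)\gamma^2\operatorname{Var}_{P(\cdot|x)}(V^\star)$ for a pair $x=(s,a)$. Call $x$ *noisy* if $S_{xx}>0$, and *noiseless* otherwise.

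The mean update is $B(q)=D(r+\gamma PV(q)-q)$. Define

$$
F(\delta)(x)=\mu(x)\Bigl\{\gamma\sum_{s'}P(s'|x)\max_{a\in\mathcal A^\star(s')}\delta(s',a)-\delta(x)\Bigr\}.
$$

Let $\kappa$ be the smallest positive value of $V^\star(s)-Q^\star(s,a)$, with $\kappa=\infty$ if there is none. Then $B(Q^\star+\delta)=F(\delta)$ whenever $\|\delta\|<\kappa/2$. Both maps are Lipschitz, so

$$
\|B(Q^\star+\delta)-F(\delta)\|\le C\|\delta\|^2. \tag{3.1}
$$

Let $w$ be a two-sided standard Brownian motion, and let $\Theta$ be the stationary solution of

$$
d\Theta_\tau=F(\Theta_\tau)\,d\tau+S^{1/2}dw_\tau, \tag{3.2}
$$

constructed in Appendix A. Our centering and target are

$$
m=\mathbb E\Theta_0,\qquad m_n=\frac m{\sqrt n}\sum_{t=1}^n\sqrt{\alpha_t},\qquad
\Sigma=\int_{\mathbb R}\operatorname{Cov}(\Theta_\tau,\Theta_0)\,d\tau,\qquad Z\sim\mathcal N(0,\Sigma).
$$

Fix a deterministic optimal policy $\pi$. Put $(P^\pi q)(x)=\sum_{s'}P(s'|x)q(s',\pi(s'))$ and $A=D(I-\gamma P^\pi)$. Let $\mathcal L$ be the smallest $A$-invariant subspace containing $\operatorname{range}S$. Call a state *enterable* if some row of $P$ gives it positive probability. Under Assumption 2.1, every state is enterable.

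**Definition 3.1.** An instance is *tied* if $y(s,a)\ne y(s,a')$ for some $y\in\mathcal L$, some enterable $s$ and some $a,a'\in\mathcal A^\star(s)$. Otherwise it is *regular* if $\mathcal L=\operatorname{range}S$, and *leaky* if $\mathcal L\ne\operatorname{range}S$.

**Proposition 3.1.** *We have $m\ge0$, and $m\ne0$ exactly on tied instances. On the other instances, $F=-A$ on $\mathcal L$, the vector $\Theta_0$ is Gaussian with support $\mathcal L$, and $\Sigma=A^{-1}SA^{-\top}$. In particular, the classes do not depend on $\pi$.*

**Remark 3.1.** The instances covered by [Liu26b] are regular. If a state has two optimal actions and one of them is noisy, the instance is tied. If the optimal policy is unique, the instance is leaky exactly when some noiseless pair can move to a state whose optimal pair is noisy.

### 3.2 Upper Bound

**Theorem 3.1.** *Let Assumption 2.1 hold.*

*(a) With a uniform constant $C$,*
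$$W_1(X_n,\mathcal N_{X_n})\le Cn^{(\beta-1)/2}\ell^{5/2}.$$

*(b) On every instance,*
$$W_1(X_n-m_n,Z)\le C\bigl\{n^{(\beta-1)/2}\ell^{5/2}+n^{1/2-\beta}\ell\bigr\}.$$

*(c) On every regular instance,*
$$W_1(X_n,Z)\le C\bigl\{n^{\beta-1}+n^{1/2-\beta}\ell\bigr\}.$$

On a tied instance, the nonlinear part of the drift is as large as the linear part, so it cannot be treated as a remainder. We instead obtain normality from forgetting, and identify the mean and covariance afterwards.

**Normality from forgetting.** The algorithm forgets its past once the clock $\tau_t$ has advanced by a multiple of $\ell$. Put $\Lambda=C_1\ell$. For large $n$, split $\{0,\dots,n-1\}$ into consecutive blocks $I_1,\dots,I_J$, each with total stepsize in $[\Lambda,3\Lambda]$. Let $g_j=\sum_{t\in I_j}\Delta_{t+1}$.

**Proposition 3.2.** *There are uniform constants $C_1\ge11/a_\star$, $C$ and $n_0$ such that the following holds for $n\ge n_0$. First, $\|g_j\|_3\le C\ell\alpha_n^{-1/2}$. Second, the trajectory can be generated from independent variables $\eta_1,\dots,\eta_J$, with $\eta_0$ constant, so that:*

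*(i) for $t\in I_j$, the error $\Delta_{t+1}$ is within $n^{-10}$ in $L^3$ of a function of $(\eta_{j-1},\eta_j)$;*

*(ii) $\|g_j-\tilde g_j\|_3\le n^{-8}$ for a function $\tilde g_j$ of $(\eta_{j-1},\eta_j)$ with $|\tilde g_j|\le C\ell^{3/2}\alpha_n^{-1/2}$.*

Part (a) then follows from a central limit theorem for such sums that needs no lower bound on the covariance (Lemma B.6).

**Identifying the mean and covariance.** For independent $\xi_t\sim\mathcal N(0,I_d)$, consider the Gaussian-driven recursion

$$
G_0=0,\qquad G_{t+1}=G_t+\alpha_tF(G_t)+\alpha_tS^{1/2}\xi_t. \tag{3.3}
$$

**Proposition 3.3.** *The processes $\Delta$, $G$ and $\Theta$ can be coupled so that, for $t\le n$,*

$$
\|\Delta_t-G_t\|_3\le C\alpha_t\ell,\qquad
\|G_t-\sqrt{\alpha_t}\,\Theta_{\tau_t}\|_3\le C\{\alpha_t+(t+b)^{\beta/2-1}\}.
$$

Summing these errors and dividing by $\sqrt n$ produces the two orders in part (b).

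### 3.3 Lower Bound

**Theorem 3.2.** *Let Assumption 2.1 hold, fix $\beta\in(1/2,1)$, and let $n$ be large enough.*

*(a) On every leaky instance,*
$$\inf_{v\in\mathbb R^d}W_1(X_n-v,Z)\ge cn^{(\beta-1)/2}.$$

*(b) On every tied instance,*
$$\inf_{v\in\mathbb R^d,\ \Sigma'\succeq0}W_1\bigl(X_n,\mathcal N(v,\Sigma')\bigr)\ge cn^{(\beta-1)/2}\ell^{-3}.$$
*The same bound holds if $r$ is replaced by any $r'\in[0,1]^d$ with $\|r'-r\|\le n^{-\beta/2}\ell^{-3}$.*

In part (a), the limit $Z$ vanishes in some direction. In that direction the sum of the iterates telescopes, and the last iterate leaves a fluctuation of size $(n\alpha_n)^{-1/2}$.

Part (b) uses convexity. The sum $\Phi=\sum_{t=1}^n\mathbf 1^\top G_t$ is a convex function of the Gaussian inputs. Such functions have nonnegative third cumulant, as follows from Ehrhard's inequality [Ehr83] and van Zwet's convex ordering [vZ64]. We need a quantitative version, which we have not found in the literature.

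**Proposition 3.4.** *Let $f:\mathbb R^N\to\mathbb R$ be convex and Lipschitz, let $\xi\sim\mathcal N(0,I_N)$, and let $\Gamma=\mathbb E[f(\xi)(\xi\xi^\top-I)]$ be the mean Hessian of $f$. Then*

$$
\operatorname{cum}_3(f(\xi))\,\operatorname{tr}\Gamma\ \ge\ \tfrac14\|\Gamma\|_F^4 .
$$

The constant $\frac14$ is optimal. For $f=|\cdot|$ and $N\to\infty$, we have $\operatorname{tr}\Gamma\sim\sqrt N$, $\|\Gamma\|_F\to1$ and $\operatorname{cum}_3\sim1/(4\sqrt N)$.

For $f=\Phi$, homogeneity identifies $\operatorname{tr}\Gamma$ with the accumulated maximization bias $\mathbb E\Phi\asymp n^{1-\beta/2}$. We show that half of this trace lies in a subspace of dimension $O(n^{1-\beta})$, which forces $\|\Gamma\|_F^2\gtrsim n$. After normalization by $\sqrt n$, the product of bias and third cumulant is therefore bounded below. Increasing $\beta$ reduces the bias only at the price of more skewness.

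The second term of the upper bound is also needed. Consider states $\{0,1\}$, actions $\{1,2\}$, any $\gamma\in(0,1)$, and

$$
P(1|0,a)=1,\qquad P(0|1,a)=P(1|1,a)=\tfrac12,\qquad r(s,a)=\mathbf 1\{s=1,\,a=1\}. \tag{3.4}
$$

The behavior policy plays action 1 with probability $p\in(0,1)$ in both states.

**Theorem 3.3.** *The instance (3.4) is leaky for $p=\frac12$ and tied otherwise. In both cases, for every $\beta\in(1/2,1)$ and all large $n$,*

$$
W_1(X_n-m_n,Z)\ge c\bigl\{n^{(\beta-1)/2}+n^{1/2-\beta}\bigr\}.
$$

Since $(\beta-1)/2>-1/4$ throughout our range, the three theorems give the following.

**Corollary 3.1.** *With $\beta=2/3$, every instance satisfies $W_1(X_n-m_n,Z)\le Cn^{-1/6}\ell^{5/2}$. On (3.4), every $\beta\in(1/2,1)$ gives at least $cn^{-1/6}$ for large $n$. An instance admits a $\beta\in(1/2,1)$ with $W_1(X_n-m_n,Z)=\widetilde O(n^{-1/4})$ if and only if it is regular.*

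The optimality of $n^{-1/4}$ over the regular class is [Liu26b, Theorem 3.2].

## 4 Synchronous Q-Learning

In synchronous Q-learning, $Y_t$ consists of one fresh independent next state for each pair, and all coordinates are updated at once. Define $F,S,A,\Theta$ and the three classes as above, with $\mu\equiv1$.

**Theorem 4.1.** *For synchronous Q-learning on any finite MDP and any $\beta\in[1/2,1)$, Theorem 3.1(a), Theorem 3.1(b) and Theorem 3.2 hold.*

Thus the synchronous rate $\widetilde O(n^{-1/2})$ of [Liu26b] fails on every leaky or tied instance. On those instances no $\beta\in[1/2,1)$ beats $n^{-1/4}$ by more than logarithmic factors.

## 5 Conclusion and Future Work

Averaged Q-learning is asymptotically Gaussian on every finite MDP once its maximization bias is subtracted. The optimal general rate for polynomial stepsizes is $n^{-1/6}$, and the faster rate $n^{-1/4}$ characterizes the regular instances.

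Several questions remain. We have not optimized the logarithms or tracked the dependence on $d$ and $H$. Our lower bounds concern polynomial stepsizes with uniform averaging, although Proposition 3.4 suggests that the conflict between bias and skewness is more general. Finally, we prove that the term $n^{1/2-\beta}$ is necessary only for asynchronous examples. The optimal synchronous rate under ties is therefore only located between $n^{-1/6}$ and $n^{-1/4}$.

**AI Disclosure.** This paper was written by an AI system. The proofs have not been checked by a human.

## A Proofs for Section 3.1

Let $\Psi$ be either $F$ or $B(Q^\star+\cdot)$. Maxima and averages are nonexpansive in $\|\cdot\|$. Checking each coordinate gives, for $0\le\alpha\le1$,

$$
\|x+\alpha\Psi(x)-x'-\alpha\Psi(x')\|\le(1-a_\star\alpha)\|x-x'\|,\qquad
\|\Psi(x)-\Psi(x')\|\le2\|x-x'\|. \tag{A.1}
$$

**Construction of $\Theta$.** The difference of two solutions of (3.2) driven by the same $w$ is differentiable. By (A.1), its norm contracts by the factor $e^{-a_\star\tau}$ over time $\tau$. Hence the solutions started from zero at times $-1,-2,\dots$ are Cauchy in every $L^p$. Their limit $\Theta$ is the unique stationary solution. It has all moments, and $\|\Theta_\tau-\Theta_0\|_3\le C\sqrt\tau$ for $0\le\tau\le1$.

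The solution restarted from zero at time $0$ is independent of $\Theta_0$, and lies within $e^{-a_\star\tau}\|\Theta_0\|$ of $\Theta_\tau$. So for Lipschitz $\phi,\psi$ and $\tau\ge0$,

$$
|\operatorname{Cov}(\phi(\Theta_\tau),\psi(\Theta_0))|\le Ce^{-a_\star\tau}. \tag{A.2}
$$

In particular, $\Sigma$ is well defined and equals $\lim_{T\to\infty}T^{-1}\operatorname{Cov}\int_0^T\Theta_\tau\,d\tau$.

*Proof of Proposition 3.1.* Write $F(y)=-Ay+\varphi(y)$, where

$$
\varphi(y)(x)=\gamma\mu(x)\sum_sP(s|x)\Bigl\{\max_{a\in\mathcal A^\star(s)}y(s,a)-y(s,\pi(s))\Bigr\}\ge0 .
$$

Considering both $y$ and $-y$ shows that $\varphi$ vanishes on $\mathcal L$ exactly when the instance is not tied. Stationarity gives $\mathbb EF(\Theta_0)=0$, so $m=A^{-1}\mathbb E\varphi(\Theta_0)$. This is nonnegative, because $A^{-1}=\sum_j(\gamma P^\pi)^jD^{-1}$ has nonnegative entries.

Let $\Theta^\pi$ be the stationary solution of (3.2) with $F$ replaced by $-A$. Its marginal is centered Gaussian with covariance $\int_0^\infty e^{-A\tau}Se^{-A^\top\tau}d\tau$, and this matrix has range $\mathcal L$. Its long-run covariance is $A^{-1}SA^{-\top}$.

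If $\varphi=0$ on $\mathcal L$, then $\Theta^\pi$ solves (3.2), so $\Theta=\Theta^\pi$ and $m=0$. Conversely, if $m=0$, then $\varphi(\Theta_\tau)=0$ almost surely, and again $\Theta=\Theta^\pi$. By continuity, $\varphi$ then vanishes on the support $\mathcal L$. ∎

## B Proof of Theorem 3.1

We use the following fact [Gel90]. For random vectors on a common space,

$$
W_1(\mathcal N_X,\mathcal N_{X'})\le(\mathbb E|X-X'|^2)^{1/2}. \tag{B.1}
$$

To see this, couple the two laws by a Gaussian pair with the mean and covariance of $(X,X')$. Throughout, bounded values of $n$ are absorbed into the constants.

*(a)* Let $\tilde X=n^{-1/2}\sum_j\tilde g_j$. Proposition 3.2 gives $\|X_n-\tilde X\|_3\le n^{-7}$. Lemma B.6 gives $W_1(\tilde X,\mathcal N_{\tilde X})\le C\ell^{5/2}(n\alpha_n)^{-1/2}$. The triangle inequality and (B.1) finish the proof, and all constants are uniform.

*(b)* Let $X_n'=n^{-1/2}\sum_{t=1}^n\sqrt{\alpha_t}\,\Theta_{\tau_t}$, so that $\mathbb EX_n'=m_n$. By Proposition 3.3 and (B.1),

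$$
W_1(\mathcal N_{X_n},\mathcal N_{X'_n})\le C\{n^{1/2-\beta}\ell+n^{(\beta-1)/2}\}.
$$

Put $\Sigma_n=\operatorname{Cov}X_n'$. The matrix square root is $\frac12$-Hölder on positive semidefinite matrices. Lemma B.4 therefore gives

$$
W_1(\mathcal N(0,\Sigma_n),Z)\le\|\Sigma_n^{1/2}-\Sigma^{1/2}\|_F\le Cn^{(\beta-1)/2}.
$$

Combine these two bounds with part (a).

*(c)* By Proposition 3.1, $G_t$ stays in $\mathcal L$ and obeys the linear recursion with drift $-A$. Thus $n^{-1/2}\sum_{t=1}^nG_t\sim\mathcal N(0,C_n)$, where $C_n$ is the finite-sample covariance of [Liu26b]. Proposition B.1 of that paper states that $\|C_n-A^{-1}SA^{-\top}\|_F\le Cn^{\beta-1}$. The proof of this deterministic bound uses only $\rho>0$ and the stepsize conditions.

Both covariances have range inside $\mathcal L$. Since $\operatorname{range}\Sigma=A^{-1}\operatorname{range}S=\mathcal L$, the matrix $\Sigma$ is positive definite on $\mathcal L$. The square root is Lipschitz near such a matrix, so $W_1(\mathcal N(0,C_n),Z)\le Cn^{\beta-1}$. The first bound of Proposition 3.3 completes the proof. ∎

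### B.1 Proof of Proposition 3.2

For each time $t$ and state $s$, independently draw an action and a next state from the behavior policy and $P$. A trajectory at $s$ at time $t$ uses this draw. Let $\eta_j$ collect the draws with $t\in I_j$, and include $s_0$ in $\eta_1$.

For $j=1$, claim (i) is trivial. For $j\ge2$, start a second run at the beginning of $I_{j-1}$, from a fixed state and the table $Q^\star$, with the same draws and stepsizes. On $I_j$, this run is a function of $(\eta_{j-1},\eta_j)$.

The two state chains move independently until they meet, and agree afterwards. By Assumption 2.1, there is a uniform $k$ such that, from any starting states, they meet within $k$ steps with probability at least $\rho^2/4$. Enlarge $k$ so that any $k$ consecutive steps visit every pair with conditional probability at least $\frac12$. Since $\alpha_t\le1$, advancing the clock by $\Lambda/2$ takes at least $\Lambda/2$ steps. By then the chains have met, except with probability $Ce^{-c\Lambda}$.

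After they meet, the distance between the two tables cannot increase. Suppose it is at most $\sigma$ at the start of a stretch that visits every pair. An update with stepsize $\alpha$ brings its coordinate within $(1-(1-\gamma)\alpha)\sigma$. Later updates preserve this bound, because they average it with a quantity at most $\gamma\sigma$. The stretch therefore contracts the distance by the factor $1-(1-\gamma)\alpha'$, where $\alpha'$ is its last stepsize.

Cut the rest of $I_{j-1}$ into stretches of length $k$. The expected distance on $I_j$ is then at most $Ce^{-c\Lambda}$. The distance never exceeds $H$, so (i) holds for large $C_1$.

By Lemma B.3, for all $p\ge2$,

$$
\|g_j\|_p\le C\sqrt p\sum_{t\in I_j}\sqrt{\alpha_t}\le C\sqrt p\,\ell\,\alpha_n^{-1/2}.
$$

Taking $p$ to be a large multiple of $\ell$ gives $|g_j|\le C\ell^{3/2}\alpha_n^{-1/2}$ except with probability $n^{-40}$. Let $\tilde g_j$ be the block sum of the approximations in (i), projected onto the ball of this radius. This proves (ii). ∎

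### B.2 Proof of Proposition 3.3

Condition on $s_0$. The state chain is finite and irreducible, so its excursions from $s_0$ are i.i.d. and their lengths have exponential tails. The $\varepsilon_t$ are bounded martingale differences. Hence their sum over an excursion has mean zero and covariance equal to $S$ times the mean excursion length. Lemma B.5, applied to the noisy coordinates, supplies independent standard Gaussians $\xi_t$ with

$$
\Bigl\|\max_{t\le n}\Bigl|\sum_{i<t}(\varepsilon_i-S^{1/2}\xi_i)\Bigr|\,\Bigr\|_3\le C\ell. \tag{B.2}
$$

The conditional law of $(\xi_t)$ does not depend on $s_0$, so we may remove the conditioning.

Compare (B.3) below with (3.3), using Lemma B.2 with $\Psi=F$. The perturbations differ by

$$
\alpha_i\bigl\{(\varepsilon_i-S^{1/2}\xi_i)+f_{\Delta_i}(Y_i)+(B(Q^\star+\Delta_i)-F(\Delta_i))\bigr\}.
$$

Sum over a window ending at $t$ and take $L^3$ norms. The first term contributes at most $C\alpha_t\ell$, by (B.2) and summation by parts. The second contributes at most $C\alpha_t$, by (B.5) and Lemma B.3. So does the third, by (3.1) and Lemma B.3. This proves the first bound.

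Now choose $w$ with $w_{\tau_{t+1}}-w_{\tau_t}=\sqrt{\alpha_t}\,\xi_t$, filling in independent Brownian bridges and an independent past. Since $F$ is positively homogeneous, $\sqrt{\alpha_t}\,\Theta_{\tau_t}$ obeys the recursion in (3.3) with the extra term

$$
\sqrt{\alpha_t}\int_{\tau_t}^{\tau_{t+1}}\{F(\Theta_\tau)-F(\Theta_{\tau_t})\}\,d\tau
+(\sqrt{\alpha_{t+1}}-\sqrt{\alpha_t})\,\Theta_{\tau_{t+1}} .
$$

Its $L^3$ norm is at most $C\alpha_t\{\alpha_t+(t+b)^{\beta/2-1}\}$. Lemma B.2 with $q=\min(\beta,1-\beta/2)$ gives the second bound. ∎

### B.3 Problem Specific Bounds

A *window* is a pair of times $u\le t$ with $\tau_t-\tau_u\le2$.

**Lemma B.1.** *For each real $q$ there is $C$ such that, for all $u,t\ge0$,*

$$
\Bigl|\Bigl(\frac{u+b}{t+b}\Bigr)^q-1\Bigr|\le C(t+b)^{\beta-1}(1+|\tau_t-\tau_u|)^C .
$$

*In particular, stepsizes within a window are comparable.*

*Proof.* Put $y_t=(t+b)^{1-\beta}\ge1$. Integral comparison gives $|y_t-y_u|\le C|\tau_t-\tau_u|$. Hence both $|y_u/y_t-1|$ and $|y_t/y_u-1|$ are at most $Cy_t^{-1}(1+|\tau_t-\tau_u|)^2$. Now use $|z^k-1|\le C|z-1|(1+z)^k$, valid for $z>0$ and fixed $k\ge0$. ∎

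**Lemma B.2 (Stability).** *Let $\Psi$ satisfy (A.1), and let*

$$
x_{t+1}=x_t+\alpha_t\Psi(x_t)+\zeta_t,\qquad x'_{t+1}=x'_t+\alpha_t\Psi(x'_t)+\zeta'_t .
$$

*Fix $q\in[0,1]$ and $p\ge1$. Suppose that $\|x_0-x_0'\|_p\le\sigma$, and that $\|\sum_{i=u}^{t-1}(\zeta_i-\zeta_i')\|_p\le\sigma(t+b)^{-q}$ on every window with $t\le n$. Then $\|x_t-x_t'\|_p\le C\sigma(t+b)^{-q}$ for $t\le n$. For fixed $q$, the constant is uniform.*

*Proof.* On a window, put $z_i=\sum_{k=u}^{i-1}(\zeta_k-\zeta_k')$ and $y_i=x_i-x_i'-z_i$. Then $y_{i+1}=y_i+\alpha_i\{\Psi(x_i'+y_i+z_i)-\Psi(x_i')\}$. By (A.1),

$$
\|y_{i+1}\|\le(1-a_\star\alpha_i)\|y_i\|+2\alpha_i\|z_i\|.
$$

Taking $L^p$ norms and iterating gives

$$
\|x_t-x_t'\|_p\le e^{-a_\star(\tau_t-\tau_u)}\|x_u-x_u'\|_p+C\sigma(t+b)^{-q}.
$$

Choose $t=t_0>t_1>\dots>t_k=0$ so that consecutive times form windows, all but the last of clock length at least one. Then

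$$
\|x_t-x_t'\|_p\le\sigma e^{-a_\star\tau_t}+C\sigma\sum_je^{-a_\star j}(t_j+b)^{-q}.
$$

By Lemma B.1, $(t_j+b)^{-q}\le C(1+j)^C(t+b)^{-q}$, which finishes the proof. ∎

Next we use the Poisson decomposition, as in [Liu26b]. Put $f_\delta(y)=U(Q^\star+\delta,y)-U(Q^\star,y)-B(Q^\star+\delta)$, so that

$$
\Delta_{t+1}=\Delta_t+\alpha_t\{B(Q^\star+\Delta_t)+\varepsilon_t+f_{\Delta_t}(Y_t)\}. \tag{B.3}
$$

The function $f_\delta$ is centered under $\bar\mu$, Lipschitz in $\delta$, and zero at $\delta=0$. By Assumption 2.1, the last two properties pass to $h_\delta=\sum_{j\ge0}K^jf_\delta$ and $v_\delta=Kh_\delta$, with uniform constants. Define

$$
R_t=\mathbb E[h_{\Delta_t}(Y_t)\mid Y_0,\dots,Y_{t-1}],\qquad
M_t=h_{\Delta_t}(Y_t)-R_t,\qquad
E_t=v_{\Delta_{t+1}}(Y_t)-v_{\Delta_t}(Y_t).
$$

Since $f_\delta=h_\delta-v_\delta$ and $R_{t+1}=v_{\Delta_{t+1}}(Y_t)$,

$$
f_{\Delta_t}(Y_t)=M_t+R_t-R_{t+1}+E_t. \tag{B.4}
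$$

Here $M_t$ is a martingale difference, $\|M_t\|+\|R_t\|\le C\|\Delta_t\|$ and $\|E_t\|\le C\alpha_t$.

Real martingale differences satisfy $\|\sum_iN_i\|_p^2\le(p-1)\sum_i\|N_i\|_p^2$ for $p\ge2$ [Rio09]. Apply this to the coordinates of $\alpha_iM_i$, and sum the terms $\alpha_i(R_i-R_{i+1})$ by parts. On every window we obtain

$$
\Bigl\|\sum_{i=u}^{t-1}\alpha_if_{\Delta_i}(Y_i)\Bigr\|_p\le C\sqrt{p\alpha_t}\max_{u\le i\le t}\|\Delta_i\|_p+C\alpha_t. \tag{B.5}
$$

The first bound in the next lemma is [Liu26b, Lemma B.1]. We include a proof that also covers synchronous sampling.

**Lemma B.3.** *For $p\ge2$, both $\|\Delta_t\|_p$ and $\|G_t\|_p$ are at most $C\sqrt{p\alpha_t}$, with $C$ uniform.*

*Proof.* Use $\|\Delta_i\|\le H$ in (B.5), and apply the martingale inequality to $\alpha_i\varepsilon_i$ and $\alpha_iS^{1/2}\xi_i$. The perturbations in (B.3) and (3.3) then have window sums at most $C\sqrt{p\alpha_t}$ in $L^p$. Apply Lemma B.2 with $x'\equiv0$. ∎

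**Lemma B.4.** *The matrix $\Sigma_n=\operatorname{Cov}(n^{-1/2}\sum_{t=1}^n\sqrt{\alpha_t}\,\Theta_{\tau_t})$ satisfies $\|\Sigma_n-\Sigma\|_F\le Cn^{\beta-1}$.*

*Proof.* Let $\mathcal C(\tau)=\operatorname{Cov}(\Theta_\tau,\Theta_0)$. This function is continuous, $\mathcal C(-\tau)=\mathcal C(\tau)^\top$, and $\mathcal C'(\tau)=\operatorname{Cov}(F(\Theta_\tau),\Theta_0)$ for $\tau>0$. By (A.2), both $\mathcal C$ and $\mathcal C'$ are $O(e^{-a_\star|\tau|})$. We have

$$
\Sigma_n=\frac1n\sum_{t=1}^n\sum_{u=1}^n\alpha_u\sqrt{\alpha_t/\alpha_u}\;\mathcal C(\tau_t-\tau_u).
$$

Fix $t$. By Lemma B.1, replacing the square root by one costs $O(t^{\beta-1})$. Replacing the resulting Riemann sum by $\int_{\tau_1}^{\tau_{n+1}}\mathcal C(\tau_t-\tau)\,d\tau$ costs $O(\alpha_t)$, which is $O(t^{\beta-1})$ because $\beta\ge\frac12$. Extending the integral to $\mathbb R$ costs $O(e^{-a_\star\tau_t}+e^{-a_\star(n-t)\alpha_n})$. Each error averages over $t$ to $O(n^{\beta-1})$. ∎

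### B.4 Supporting Lemmas

The following is the centered, discrete-time case of the main theorem of [BS22]. It extends [KMT76] and the scalar Markov chain result of [MR15].

**Lemma B.5 ([BS22]).** *Let a sequence of bounded random vectors $(\varepsilon_t)$ split into i.i.d. cycles whose length $T$ has a finite exponential moment. Suppose that the sum over a cycle has mean zero and covariance $(\mathbb ET)S\succ0$. Then, on a richer space, there are i.i.d. standard Gaussian vectors $\xi_t$ such that, for $n\ge2$ and $z>0$,*

$$
\mathbb P\Bigl(\max_{t\le n}\Bigl|\sum_{i<t}(\varepsilon_i-S^{1/2}\xi_i)\Bigr|>C\log n+z\Bigr)\le Ce^{-cz}.
$$

The next lemma uses Stein's method for local dependence [BKR89]. For i.i.d. sums, a bound that is likewise free of the covariance is due to Zhai [Zha18].

**Lemma B.6.** *Let $\eta_1,\dots,\eta_J$ be independent and let $\eta_0$ be constant. Let $T=\sum_{j=1}^Jg_j(\eta_{j-1},\eta_j)\in\mathbb R^d$, with $|g_j|\le\lambda$. Then $W_1(T,\mathcal N_T)\le Cd\lambda\log(eJ)$ for an absolute constant $C$.*

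*Proof.* With $g_{J+1}=0$, set

$$
D_j=g_j-\mathbb E[g_j|\eta_{j-1}]+\mathbb E[g_{j+1}|\eta_j]-\mathbb Eg_{j+1}.
$$

These are martingale differences with sum $T_0=T-\mathbb ET$. Each $D_j$ is a function of $(\eta_{j-1},\eta_j)$, and $|D_j|\le4\lambda$. Thus $\Omega:=\operatorname{Cov}T=\sum_j\mathbb ED_jD_j^\top$. All $D_j$ lie in the range of $\Omega$, so we work in that subspace and assume $\Omega\succ0$. With $|x|_\Omega=|\Omega^{-1/2}x|$,

$$
\sum_j\mathbb E|D_j|_\Omega^2\le d. \tag{B.6}
$$

Let $h$ be 1-Lipschitz and $Z'\sim\mathcal N(0,\Omega)$. Put $h_s(x)=\mathbb Eh(e^{-s}x+\sqrt{1-e^{-2s}}Z')$. Since $\operatorname{tr}\Omega\le16\lambda^2J$, we have $|\mathbb Eh(T_0)-\mathbb Eh_{1/J}(T_0)|\le C\lambda$. The function $\psi=-\int_{1/J}^\infty(h_s-\mathbb Eh(Z'))\,ds$ solves

$$
\operatorname{tr}(\Omega\nabla^2\psi(x))-x^\top\nabla\psi(x)=h_{1/J}(x)-\mathbb Eh(Z').
$$

Put one derivative on $h$ and two on the Gaussian density. This gives

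$$
|\nabla^3\psi(x)[u,v,z]|\le2|u||v|_\Omega|z|_\Omega\int_{1/J}^\infty\frac{e^{-3s}\,ds}{1-e^{-2s}}
\le C\log(eJ)\,|u||v|_\Omega|z|_\Omega. \tag{B.7}
$$

Let $N_j=\sum_{|i-j|\le1}D_i$ and $N_j'=\sum_{|i-j|\le2}D_i$. Since $D_j$ is centered and independent of $T_0-N_j$,

$$
\mathbb E[D_j^\top\nabla\psi(T_0)]=\int_0^1\mathbb E\bigl[D_j^\top\nabla^2\psi(T_0-\theta N_j)N_j\bigr]\,d\theta .
$$

Move the argument of $\nabla^2\psi$ to $T_0-N_j'$, which is independent of $(D_j,N_j)$. Replace $(D_j,N_j)$ by an independent copy, and move the argument to $T_0$. Both moves have length at most $C\lambda$. By (B.7), the display therefore differs from $\langle\mathbb ED_jN_j^\top,\mathbb E\nabla^2\psi(T_0)\rangle_F$ by at most

$$
C\lambda\log(eJ)\,\mathbb E\bigl[|D_j|_\Omega|N_j|_\Omega\bigr].
$$

Sum over $j$. We have $\sum_j\mathbb ED_jN_j^\top=\Omega$, and the expectations in the error terms add up to at most $3d$ by (B.6). The Stein equation completes the proof. ∎

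## C Proofs of Theorems 3.2 and 3.3

Propositions 3.2 and 3.3 realize $(\Delta_t)$ on different probability spaces. We use the first only to derive facts about the law of $(\Delta_t)$, which then hold on the second as well.

*Proof of Theorem 3.2(a).* Since $S$ is diagonal and $\mathcal L\ne\operatorname{range}S$, some noiseless coordinate $x$ is not identically zero on $\mathcal L$. By Proposition 3.1, $\Theta_0(x)$ is nonconstant and $F(\Theta_0)=-A\Theta_0$. Apply Lemma C.2 with $u=A^\top e_x$. ∎

*Proof of Theorem 3.2(b).* Let $\Delta_t$, $g_j$ and $X_n$ refer to the rewards $r'$, allowing $r'=r$. Let $G_t$ refer to the tied instance.

**Step 1: comparison of block sums.** Run Q-learning with $r$ and $r'$ on the same trajectory. By induction, the tables differ by at most $H\|r-r'\|$, and so do the two fixed points. Put $g_j'=\sum_{t\in I_j}G_{t+1}$. A block has at most $3\Lambda/\alpha_n$ indices, so Proposition 3.3 gives

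$$
\|g_j-g_j'\|_3\le C\{\ell^2+\alpha_n^{-1/2}\ell^{-2}\}.
$$

Proposition 3.2 applies to $r'$ because its constants are uniform. Together with Lemma B.3, it gives $\|g_j\|_3+\|g_j'\|_3\le C\ell\alpha_n^{-1/2}$.

**Step 2: comparison of third cumulants.** The sequence $(g_j)$ is within $n^{-8}$ in $L^3$ of a 1-dependent sequence. So is $(g_j')$: restart (3.3) from zero at the beginning of $I_{j-1}$, and use (A.1) with $C_1\ge11/a_\star$.

The joint cumulant of three terms of a 1-dependent sequence vanishes unless their indices are within distance two of each other. Up to an error $O(1)$, each of $\operatorname{cum}_3(\sum_j\mathbf 1^\top g_j)$ and $\operatorname{cum}_3(\Phi)$ is therefore a sum over the same $O(J)$ triples. Use multilinearity, Hölder's inequality and $J\le Cn\alpha_n/\ell$. The two cumulants differ by at most

$$
CJ\ell^2\alpha_n^{-1}\{\ell^2+\alpha_n^{-1/2}\ell^{-2}\}\le C\{n\ell^3+n^{1+\beta/2}/\ell\}=o(n^{1+\beta/2}).
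$$

By Lemma C.1, the variable $T=\mathbf 1^\top X_n$ satisfies

$$
\operatorname{cum}_3(T)\ge cn^{(\beta-1)/2}. \tag{C.1}
$$

**Step 3: from skewness to distance.** Apply Hoeffding's inequality separately to the $\tilde g_j$ with odd and even indices. With $R=C\ell^{3/2}$, we obtain $\mathbb P(|T-\mathbb ET|>R)\le Cn^{-3}$. Also $|T|\le C\sqrt n$ always.

Let $Z'$ be any scalar Gaussian, with mean $z$, and put $\omega=W_1(T,Z')$. We may assume $\omega\le1$. Then $\delta=\mathbb ET-z$ satisfies $|\delta|\le\omega$.

Let $\phi(x)$ be the cube of the projection of $x-z$ onto $[-2R,2R]$. This function is $12R^2$-Lipschitz, and $\mathbb E\phi(Z')=0$ by symmetry. Hence

$$
12R^2\omega\ge\mathbb E\phi(T)\ge\operatorname{cum}_3(T)+3\delta\operatorname{Var}T+\delta^3-C/n .
$$

Since $\operatorname{Var}T\le CR^2$, (C.1) gives $\omega\ge cn^{(\beta-1)/2}\ell^{-3}$. The map $x\mapsto\mathbf 1^\top x$ is $\sqrt d$-Lipschitz and preserves Gaussianity, so the theorem follows. ∎

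*Proof of Theorem 3.3.* The state chain has stationary law $(\frac13,\frac23)$ and second eigenvalue $-\frac12$, so Assumption 2.1 holds. Both actions are optimal at state 0, and only action 1 is optimal at state 1. Since $g:=V^\star(1)-V^\star(0)=(1-\gamma)V^\star(1)>0$, the noisy pairs are exactly those at state 1.

Write $x=(0,1)$ and $y=(1,1)$. Then

$$
F(\delta)(0,a)=-(A\delta)(0,a)=\mu(0,a)\{\gamma\delta(y)-\delta(0,a)\}.
$$

The vector $Ae_y\in\mathcal L$ has entries $-\gamma\mu(0,a)$ at state 0. So $\mathcal L\ne\operatorname{range}S$, and the instance is tied if $p\ne\frac12$. If $p=\frac12$, the subspace $\{\delta:\delta(0,1)=\delta(0,2)\}$ is $A$-invariant and contains $\operatorname{range}S$, so the instance is leaky.

Let $u=A^\top e_x$. If $\Theta_0(x)$ were constant, coordinate $x$ of (3.2) would force $\Theta(y)$ to be constant, contradicting $S_{yy}>0$. Lemma C.2 therefore gives

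$$
W_1(X_n-m_n,Z)\ge cn^{(\beta-1)/2}. \tag{C.2}
$$

We now compute the mean in direction $u$. Divide coordinate $x$ of (B.3) by $\alpha_t$, take expectations and sum over $t<n$. Summation by parts and Lemma B.3 give $\sum_{t<n}\mathbb E(\Delta_{t+1}-\Delta_t)/\alpha_t=O(n^{\beta/2})$. The same lemma shows that $\sum_t\mathbb P(\|\Delta_t\|\ge\kappa/2)<\infty$. Using (B.4), we obtain

$$
\sqrt n\,u^\top\mathbb EX_n=\sum_{t<n}\mathbb EE_t(x)+O(n^{\beta/2}).
$$

For $\|\delta\|<\kappa/2$, we have $f_\delta(Y_t)(x)=(\mathbf 1\{(s_t,a_t)=x\}-\mu(x))\{\gamma\delta(y)-\delta(x)\}$. Therefore

$$
v_\delta(Y_t)(x)=\chi(s_{t+1})\{\gamma\delta(y)-\delta(x)\},
$$

where

$$
\chi(s)=p\sum_{j\ge0}(-\tfrac12)^j\bigl(\mathbf 1\{s=0\}-\tfrac13\bigr)=\tfrac{2p}3\bigl(\mathbf 1\{s=0\}-\tfrac13\bigr).
$$

Also $\Delta_{t+1}-\Delta_t=\alpha_t\{\varepsilon_t+O(\|\Delta_t\|)\}$ and $\varepsilon_t(x)=0$. Hence

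$$
\mathbb EE_t(x)=\gamma\alpha_t\,\mathbb E[\chi(s_{t+1})\varepsilon_t(y)]+O(\alpha_t^{3/2})
=\alpha_t\Bigl\{-\frac{\gamma^2gp^2}9+o(1)\Bigr\}.
$$

Here we used that $y$ is visited with limiting probability $2p/3$, and that the conditional expectation given such a visit is $-\gamma gp/6$.

Finally, $u^\top m=-\mathbb EF(\Theta_0)(x)=0$. Comparing means gives $W_1(X_n-m_n,Z)\ge cn^{1/2-\beta}-Cn^{(\beta-1)/2}$. Adding a sufficiently large multiple of (C.2) completes the proof. ∎

### C.1 Proof of Proposition 3.4

Convolution with a narrow Gaussian preserves convexity and approximates $f$ uniformly. Both sides of the inequality are continuous under this approximation. We may thus assume that $f$ is smooth, with bounded derivatives of all positive orders. Then $\Gamma=\mathbb E\nabla^2f(\xi)$.

Write $\xi=w_1$ for a standard Brownian motion $w$ in $\mathbb R^N$, and let $\mathbb E_t$ denote conditioning on its path up to time $t$. Put

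$$
\nu_t=\mathbb E_t\nabla f(w_1),\qquad \Gamma_t=\mathbb E_t\nabla^2f(w_1),\qquad
M_t=\mathbb E_tf(w_1)-\mathbb Ef(w_1)=\int_0^t\nu_s^\top dw_s .
$$

Here $\nu_t$ is a smooth function of $w_t$ with Jacobian $\Gamma_t$.

By Itô's formula, $\mathbb EM_1^3=3\int_0^1\mathbb E[M_t|\nu_t|^2]\,dt$. The martingale representation of $|\nu_t|^2$ has integrand $2\mathbb E_s[\Gamma_t\nu_t]$. So

$$
\mathbb E[M_t|\nu_t|^2]=2\int_0^t\mathbb E[\nu_s^\top\Gamma_t\nu_t]\,ds=2\int_0^t\mathbb E[\nu_s^\top\Gamma_1\nu_t]\,ds .
$$

With $\bar\nu=\int_0^1\nu_t\,dt$, this gives

$$
\operatorname{cum}_3(f(\xi))=3\,\mathbb E[\bar\nu^\top\Gamma_1\bar\nu]. \tag{C.3}
$$

We test $\bar\nu$ against the integrated bridge $z=\int_0^1(w_t-tw_1)\,dt$. This vector is independent of $w_1$, has covariance $I/12$, and satisfies $\operatorname{Cov}(w_t,z)=\frac12t(1-t)I$. Independence gives $\mathbb E[z^\top\Gamma_1z]=\operatorname{tr}\Gamma/12$. Gaussian integration by parts and Jensen's inequality give

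$$
\mathbb E[\nu_t^\top\Gamma_1z]=\tfrac12t(1-t)\,\mathbb E\operatorname{tr}(\Gamma_t\Gamma_1)
=\tfrac12t(1-t)\,\mathbb E\|\Gamma_t\|_F^2\ge\tfrac12t(1-t)\|\Gamma\|_F^2 .
$$

Thus $\mathbb E[\bar\nu^\top\Gamma_1z]\ge\|\Gamma\|_F^2/12$.

Convexity means that $\Gamma_1\succeq0$, so the Cauchy–Schwarz inequality applies to the form $(u,v)\mapsto\mathbb E[u^\top\Gamma_1v]$. With (C.3), it yields

$$
\frac{\|\Gamma\|_F^4}{144}\le\frac{\operatorname{cum}_3(f(\xi))}3\cdot\frac{\operatorname{tr}\Gamma}{12},
$$

which is the claim. ∎

### C.2 Problem Specific Bounds

**Lemma C.1 (Bias forces skewness).** *On a tied instance, $\Phi=\sum_{t=1}^n\mathbf 1^\top G_t$ satisfies $\operatorname{cum}_3(\Phi)\ge cn^{1+\beta/2}$ for large $n$.*

*Proof.* Each coordinate of $x\mapsto x+\alpha_tF(x)$ is convex, nondecreasing, Lipschitz and positively homogeneous. By induction, $\Phi$ is a convex, Lipschitz and positively homogeneous function of $\xi=(\xi_0,\dots,\xi_{n-1})\in\mathbb R^{nd}$.

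Its mean Hessian is $\Gamma=\mathbb E[\nabla\Phi(\xi)\xi^\top]$. Euler's identity and Propositions 3.1 and 3.3 give

$$
\operatorname{tr}\Gamma=\mathbb E\Phi=(\mathbf 1^\top m+o(1))\sum_{t=1}^n\sqrt{\alpha_t}\asymp n^{1-\beta/2}. \tag{C.4}
$$

Fix $\theta\in(0,1)$. Scanning from the left, cut $\{0,\dots,n-1\}$ into cells. Each cell is the longest run with total stepsize at most $\theta$, or a single index if that index has $\alpha_t>\theta$. Two consecutive cells have total stepsize above $\theta$, so there are at most $2\tau_n/\theta+1$ cells.

Let $\Pi$ be the orthogonal projection onto the span of the vectors $(\alpha_t\mathbf 1\{t\in I\}e_x)_{t<n}$, over all cells $I$ and pairs $x$. Then $\operatorname{rank}\Pi\le Cn^{1-\beta}/\theta$.

The input $\xi'=\xi-\Pi\xi$ satisfies $\sum_{t\in I}\alpha_t\xi_t'=0$ on every cell. A window sum $\sum_{i=u}^{t-1}\alpha_i\xi_i'$ therefore reduces to at most two incomplete cells, each of total stepsize at most $\theta$. Since $\operatorname{Cov}\xi'\preceq I$, each coordinate of this sum has variance at most $C\theta\alpha_t$. Apply Lemma B.2 to (3.3) driven by $\xi'$, with $x'\equiv0$. It gives

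$$
\mathbb E\Phi(\xi')\le C\sqrt\theta\sum_{t=1}^n\sqrt{\alpha_t},
$$

with $C$ independent of $\theta$. Fix $\theta$ so small that this is at most $\frac12\mathbb E\Phi(\xi)$ for large $n$. By convexity,

$$
\operatorname{tr}(\Pi\Gamma)=\mathbb E\langle\nabla\Phi(\xi),\Pi\xi\rangle\ge\mathbb E\Phi(\xi)-\mathbb E\Phi(\xi')\ge cn^{1-\beta/2}.
$$

Therefore $\|\Gamma\|_F^2\ge(\operatorname{tr}\Pi\Gamma)^2/\operatorname{rank}\Pi\ge cn$. Proposition 3.4 and (C.4) now give $\operatorname{cum}_3(\Phi)\ge cn^2/n^{1-\beta/2}$. ∎

**Lemma C.2.** *Let $x$ be a noiseless pair with $\Theta_0(x)$ nonconstant. Suppose that $F(\Theta_0)(x)=-u^\top\Theta_0$ almost surely, for a fixed $u\ne0$. Then $\inf_vW_1(X_n-v,Z)\ge cn^{(\beta-1)/2}$ for large $n$.*

*Proof.* Coordinate $x$ of (3.2) reads

$$
\int_{\tau'}^{\tau}u^\top\Theta_s\,ds=\Theta_{\tau'}(x)-\Theta_\tau(x). \tag{C.5}
$$

The right side is bounded in $L^2$, so $u^\top\Sigma u=0$ and $u^\top Z=0$. Put $\zeta=\tanh(\Delta_n(x)/\sqrt{\alpha_n})$. Since $|\zeta|\le1$, for every $v$,

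$$
|u|\,W_1(X_n-v,Z)\ge\mathbb E|u^\top(X_n-v)|\ge\tfrac12|\operatorname{Cov}(u^\top X_n,\zeta)|. \tag{C.6}
$$

By Proposition 3.2, $\zeta$ is within $Cn^{-9}$ in $L^3$ of a function of $(\eta_{J-1},\eta_J)$. The $\tilde g_j$ with $j\le J-2$ are independent of that pair. Hence

$$
\sqrt{n\alpha_n}\operatorname{Cov}(u^\top X_n,\zeta)=\operatorname{Cov}\bigl(\sqrt{\alpha_n}\,u^\top(g_{J-1}+g_J),\zeta\bigr)+o(1).
$$

Let $t_0$ be the first index of $I_{J-1}$, so that $2\Lambda\le\tau_n-\tau_{t_0}\le6\Lambda$. By Lemma B.1, $\alpha_t/\alpha_n=1+O(n^{\beta-1}\ell^C)$ for $t_0\le t\le n$. Proposition 3.3 and the increment bound for $\Theta$ then give, in $L^2$,

$$
\sqrt{\alpha_n}\,(g_{J-1}+g_J)=\int_{\tau_{t_0}}^{\tau_n}\Theta_s\,ds+o(1),\qquad
\Delta_n/\sqrt{\alpha_n}=\Theta_{\tau_n}+o(1).
$$

Indeed, both errors are at most $C\ell^C(\sqrt{\alpha_n}+n^{\beta-1})$. By (C.5) and (A.2),

$$
\sqrt{n\alpha_n}\operatorname{Cov}(u^\top X_n,\zeta)\longrightarrow-\operatorname{Cov}\bigl(\Theta_0(x),\tanh\Theta_0(x)\bigr).
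$$

The limit is nonzero, because $\tanh$ is strictly increasing and $\Theta_0(x)$ is nonconstant. The claim follows from (C.6). ∎

## D Proofs for Section 4

*Proof of Theorem 4.1.* The proofs of Theorems 3.1(a), 3.1(b) and 3.2 use only $\frac12\le\beta<1$. They depend on the sampling scheme in four places.

1. The bounds (A.1), and the convexity and monotonicity in Lemma C.1, hold with $\mu\equiv1$ and $a_\star=1-\gamma$.
2. The $Y_t$ are independent, so (B.4) holds with $M_t=f_{\Delta_t}(Y_t)$ and $R_t=E_t=0$.
3. In Proposition 3.2, take $\eta_j=(Y_t)_{t\in I_j}$. Every step contracts the distance between two runs by the factor $1-(1-\gamma)\alpha_t$.
4. The noise coordinates are independent, bounded i.i.d. sequences, so (B.2) follows from the scalar theorem of [KMT76].

All other steps are unchanged. ∎
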